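# The Scope of the Goldblatt-Thomason Theorem for Probability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability logic is interpreted over Markov processes and has an operator $L_r$, "with probability at least $r$", for each rational $r\in[0,1]$. The Goldblatt-Thomason theorem of Chopoghloo, Pourmahdian and Zoghifard characterizes definability in this logic for classes that are closed under ultrafilter extensions.

We prove three results on how restrictive this hypothesis is. First, a definable class that satisfies it and contains a dense set of $n$-state Markov chains, for infinitely many $n$, is the class of all Markov processes. Second, a class defined by formulas whose only operator is $L_1$ satisfies it if and only if the modal logic of the class is persistent for differentiated frames. Third, repeatedly taking ultrafilter extensions and definable closure can require any countable ordinal number of steps to reach a class that satisfies it. Countably many steps always suffice.

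## 1 Introduction

Probability logic is a modal language for statements such as "the next state satisfies $\varphi$ with probability at least $r$". Its models, Markov processes, occur as type spaces in game theory [1, 8] and as probabilistic transition systems in computer science [11]. A basic question is which classes of processes it can define.

For Kripke frames, Goldblatt and Thomason [7] characterized the modally definable classes among the elementary ones. Closure under ultrafilter extensions can replace elementarity in their theorem, and is closely tied to canonicity [2]. In that setting the hypothesis is mild. It holds for every modally definable elementary class, and hence for every class defined by Sahlqvist axioms [3, 6].

Chopoghloo, Pourmahdian and Zoghifard [5] recently proved the corresponding theorem for Markov processes. Their ultrafilter extension is based on the Stone duality of Kozen, Larsen, Mardare and Panangaden [9]. They assume closure under this construction, and verify the assumption for Harsanyi type spaces. Let us call a class *covered* if it is definable and closed under ultrafilter extensions. These are the classes whose definability their theorem can establish.

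In this paper we show that covered classes are much more special than their Kripke counterparts. Theorem 4.2 states that every covered class, other than the class of all processes, omits a non-empty open set of $n$-state chains for all large $n$. In particular, the theorem of [5] cannot establish the definability of any non-trivial property shared by all finite chains with positive transition probabilities. This excludes the classes given by the axioms T, B, 4 and 5, with $\Box$ read as "with probability one".

For classes given by ordinary modal axioms we determine the scope exactly. By Theorem 4.5, such a class is covered if and only if its modal logic is *df-persistent*, that is, its validity passes from any differentiated general frame to the underlying Kripke frame. This is a known strengthening of canonicity [4, 10].

One might hope to meet the hypothesis by adding the missing ultrafilter extensions to a class and passing to the definable closure. Theorem 5.7 shows that this can fail again and again. For every countable ordinal $\alpha$ there is a definable class for which the procedure takes exactly $\alpha$ rounds. No class needs uncountably many.

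The closest earlier work is [5], from which we take the construction of an ultrafilter in Lemma 3.5. In Kripke semantics, the approximation of a logic by canonical logics has been studied by Vooijs [13]. We also use familiar devices: formulas of Jankov-Fine type [4], the simulation of several modalities by one, which goes back to Thomason [12], and ranks of Cantor-Bendixson type.

Section 2 fixes the notation. Section 3 describes the effect of one round of ultrafilter extensions. Section 4 contains the first two theorems and some examples, and Section 5 contains the transfinite lower bound.

## 2 Preliminaries

Fix a countably infinite set $\mathbb P$ of variables and put $\mathbb Q_0=\mathbb Q\cap[0,1]$. Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid L_r\varphi\qquad(p\in\mathbb P,\ r\in\mathbb Q_0).$$
We write $M_r\varphi$ for $L_{1-r}\neg\varphi$. The *depth* of a formula is its maximal nesting of operators $L_r$.

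A *Markov process* $\mathfrak P=\langle\Omega,\Sigma,T\rangle$ is a non-empty measurable space with a Markov kernel. It is a *finite chain* if $\Omega$ is finite and $\Sigma=\mathcal P(\Omega)$. The Dirac measure at $x$ is $\delta_x$. Put
$$F_r(N)=\{x\in\Omega\mid T(x,N)\ge r\}.$$
A *model* adds a valuation $v:\mathbb P\to\Sigma$. Truth sets are defined by the Boolean clauses and by $[\![L_r\varphi]\!]=F_r([\![\varphi]\!])$.

A formula is *valid* in $\mathfrak P$ if it is true at all states under all valuations. $\mathrm{Th}(\mathcal C)$ is the set of formulas valid throughout a class $\mathcal C$, and $\mathrm{Mod}(\Gamma)$ is the class of processes validating $\Gamma$. Classes of the form $\mathrm{Mod}(\Gamma)$ are *P-definable*.

**Definition 2.1.** A subalgebra of $\Sigma$ is *stable* if it is closed under every $F_r$. A *general process* $\langle\Omega,\mathcal B,T\rangle$ consists of a Markov process $\langle\Omega,\sigma(\mathcal B),T\rangle$, called its *underlying process*, and a countable stable generating algebra $\mathcal B$. Validity in a general process refers only to valuations in $\mathcal B$. If $\mathcal B$ separates points, we call both the general process and its underlying process *separated*.

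Classes always consist of Markov processes. Thus membership in $\mathrm{Mod}(\Gamma)$ refers to all measurable valuations.

In a separated general process, each singleton is a countable intersection of members of $\mathcal B$. The truth sets of any model form a countable stable algebra. If $\mathcal B$ is stable then so is $\sigma(\mathcal B)$, because the sets $N$ for which $T(\cdot,N)$ is $\sigma(\mathcal B)$-measurable form a monotone class.

A *sub-process* is the restriction to a measurable set $\Omega'$ with $T(x,\Omega')=1$ for all $x\in\Omega'$. An *event sub-process* is the restriction to a stable $\sigma$-subalgebra. A *zigzag morphism* is a measurable surjection $h$ with $T(x,h^{-1}(N))=T'(h(x),N)$.

**Fact 2.2** ([5, Section 3]). *Truth at a state is unchanged by passing to a sub-model or a disjoint union of models. P-definable classes are closed under sub-processes, event sub-processes, disjoint unions and zigzag images.*

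The next lemma follows by induction on formulas.

**Lemma 2.3.** *Let $\Phi$ be closed under subformulas, let $\mathfrak M'=\langle\Omega',\Sigma',T',v'\rangle$ be a model, and let $\langle\Omega,\Sigma,T\rangle$ be a process. Suppose that $h:\Omega\to\Omega'$ is measurable and*
$$T\big(x,h^{-1}[\![\theta]\!]_{\mathfrak M'}\big)=T'\big(h(x),[\![\theta]\!]_{\mathfrak M'}\big)\qquad(x\in\Omega,\ \theta\in\Phi).$$
*Then, under the valuation $p\mapsto h^{-1}(v'(p))$, each $\theta\in\Phi$ has truth set $h^{-1}[\![\theta]\!]_{\mathfrak M'}$.*

In a given model, a *$\varphi$-cell* is an equivalence class of states under agreement on all subformulas of $\varphi$. There are finitely many $\varphi$-cells.

**Lemma 2.4.**

1. *Every satisfiable formula is satisfiable in a finite chain.*
2. *A formula satisfiable in a P-definable class is satisfiable in a separated member of it.*

*Proof.* For (1), let $A_1,\dots,A_m$ be the $\varphi$-cells of a model satisfying $\varphi$, and choose $x_i\in A_i$. Apply Lemma 2.3 to the chain with entries $T(x_i,A_j)$ and the map $i\mapsto x_i$.

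For (2), pass to the event sub-process generated by the truth sets. Then identify states that satisfy the same formulas. Such states have the same transition measure on this $\sigma$-algebra, so the quotient is a zigzag image. ∎

## 3 Some Model-Theoretic Concepts

### 3.1 Ultrafilter Extensions

Let $\langle\Omega,\mathcal B,T\rangle$ be a general process. An ultrafilter $\mathfrak u$ on $\mathcal B$ is *nested Archimedean* if, for all $A\in\mathcal B$, $n\ge0$ and $t_1,\dots,t_n,r\in\mathbb Q_0$,
$$F_{t_1}\cdots F_{t_n}F_s(A)\in\mathfrak u\ \text{ for all } s\in\mathbb Q_0 \text{ with } s<r\quad\Longrightarrow\quad F_{t_1}\cdots F_{t_n}F_r(A)\in\mathfrak u.$$
Let $U$ be the set of these ultrafilters. Put $A^*=\{\mathfrak u\in U\mid A\in\mathfrak u\}$ and $\mathcal B^*=\{A^*\mid A\in\mathcal B\}$.

**Fact 3.1** ([9]; [5, Lemmas 3.19 and 3.21, Corollary 3.23]). *There is a kernel $T^*$ such that $\langle U,\mathcal B^*,T^*\rangle$ is a separated general process and the Boolean homomorphism $A\mapsto A^*$ commutes with every $F_r$. Consequently, the valuation $p\mapsto v(p)^*$ gives $\varphi$ the truth set $[\![\varphi]\!]^*$, and formulas valid in $\langle\Omega,\mathcal B,T\rangle$ are valid in $\langle U,\mathcal B^*,T^*\rangle$.*

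The *ultrafilter extension* is the underlying process $\langle U,\sigma(\mathcal B^*),T^*\rangle$. Let $\mathfrak{Ue}(\mathcal C)$ consist of the ultrafilter extensions of all general processes whose underlying process is in $\mathcal C$. The class $\mathcal C$ is *closed under ultrafilter extensions* if $\mathfrak{Ue}(\mathcal C)\subseteq\mathcal C$. All choices of $\mathcal B$ are allowed here, as they are in the proof of the following theorem.

**Theorem 3.2** ([5, Theorem 4.1]). *Let $\mathcal C$ be closed under ultrafilter extensions. Then $\mathcal C$ is P-definable if and only if it is closed under the four operations of Fact 2.2, reflects ultrafilter extensions, and contains every process all of whose countably generated event sub-processes it contains.*

**Definition 3.3.** A class is *covered* if it is P-definable and closed under ultrafilter extensions.

### 3.2 Derived Classes

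**Definition 3.4.** The *derived class* of a P-definable class $\mathcal C$ is
$$\mathcal C'=\mathrm{Mod}(\mathrm{Th}(\mathfrak{Ue}(\mathcal C))).$$

The next lemma is our tool for finding members of $\mathcal C'$. The first half of its proof follows the proof of [5, Theorem 4.1].

**Lemma 3.5.** *Let $\mathcal C$ be P-definable. If $\mathrm{Th}(\mathcal C)$ is valid in a general process $\langle\Omega,\mathcal B,T\rangle$, then its underlying process belongs to $\mathcal C'$.*

*Proof.* Let $\mathfrak M$ be a model on this process whose valuation maps $\mathbb P$ onto $\mathcal B$. Fix $w\in\Omega$, and let $\Delta$ be the set of formulas true at $w$. Each $\theta\in\Delta$ is satisfiable in $\mathcal C$, since $\neg\theta\notin\mathrm{Th}(\mathcal C)$. Take a disjoint union of witnessing models and restrict it to the $\sigma$-algebra generated by its truth sets. This gives a model $\mathfrak N$ on a member of $\mathcal C$ in which each $\theta\in\Delta$ is satisfied.

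The set $\Delta$ is closed under conjunction and contains each formula or its negation. Hence $\mathfrak u=\{[\![\theta]\!]_{\mathfrak N}\mid\theta\in\Delta\}$ is an ultrafilter on the algebra of truth sets of $\mathfrak N$, and $[\![\theta]\!]_{\mathfrak N}\in\mathfrak u$ if and only if $\theta\in\Delta$.

In $\mathfrak M$ we have $\bigcap_{s<r}F_s(A)=F_r(A)$, and each $F_t$ commutes with decreasing countable intersections. Evaluating at $w$ shows that $\mathfrak u$ is nested Archimedean. By Fact 3.1, there is a model $\mathfrak N^*$ on a member of $\mathfrak{Ue}(\mathcal C)$ in which $\mathfrak u$ satisfies exactly $\Delta$.

Let $\Sigma_0$ be the $\sigma$-algebra generated by the truth sets of $\mathfrak M\uplus\mathfrak N^*$. It is stable, it does not separate $w$ from $\mathfrak u$, and its trace on $\Omega$ is $\sigma(\mathcal B)$. So any valuation in $\sigma(\mathcal B)$ extends to a valuation in $\Sigma_0$, under which $w$ and $\mathfrak u$ satisfy the same formulas. Every member of $\mathrm{Th}(\mathfrak{Ue}(\mathcal C))$ is true at $\mathfrak u$ under this valuation, and therefore at $w$. ∎

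Applying the lemma to algebras of truth sets shows that $\mathcal C\subseteq\mathcal C'$. The operation $\mathcal C\mapsto\mathcal C'$ is monotone, and $\mathcal C$ is covered if and only if $\mathcal C'=\mathcal C$. Define
$$\mathcal C^{(0)}=\mathcal C,\qquad\mathcal C^{(\beta+1)}=(\mathcal C^{(\beta)})',\qquad\mathcal C^{(\lambda)}=\mathrm{Mod}\Big(\mathrm{Th}\Big(\bigcup_{\beta<\lambda}\mathcal C^{(\beta)}\Big)\Big)\quad(\lambda\text{ a limit}).$$

**Proposition 3.6.** *For each P-definable $\mathcal C$ there is a least $\alpha$ with $\mathcal C^{(\alpha+1)}=\mathcal C^{(\alpha)}$. It is countable, and $\mathcal C^{(\alpha)}$ is the least covered class containing $\mathcal C$.*

*Proof.* The theories $\mathrm{Th}(\mathcal C^{(\beta)})$ form a decreasing sequence of subsets of a countable set, so two consecutive ones agree at a countable stage. By monotonicity, a covered class containing $\mathcal C$ contains every $\mathcal C^{(\beta)}$. ∎

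We call $\alpha$ the *closure ordinal* of $\mathcal C$.

## 4 The Scope of the Goldblatt-Thomason Theorem

Let $\Delta_n$ be the space of $n\times n$ stochastic matrices with its usual topology. We regard its points as finite chains. Call a finite chain *irrational* if $T(x,A)$ is irrational for all $x$ and all $A$ with $\emptyset\ne A\ne\Omega$. All entries of an irrational chain are positive.

**Lemma 4.1.** *If $\mathcal C$ is P-definable and $\mathcal C\cap\Delta_n$ is dense in $\Delta_n$ for infinitely many $n$, then $\mathcal C$ contains every irrational chain.*

*Proof.* Whether a formula is valid in an $n$-state chain depends on finitely many comparisons $T(x,A)\ge r$ with $r$ rational. Their outcomes are constant near an irrational chain. Hence $\mathcal C$ contains all irrational chains in $\Delta_n$ whenever it is dense there.

It remains to show that each irrational chain is a zigzag image of an irrational chain with one more state. Split a state $y$ into two copies with the same outgoing probabilities, and divide every transition into $y$ in the ratio $t:(1-t)$. A set containing both copies, or neither, keeps its old probabilities. For a set containing exactly one copy, each probability is a non-constant affine function of $t$. So all but countably many $t\in(0,1)$ give an irrational chain. ∎

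**Theorem 4.2.** *Let $\mathcal C$ be P-definable, and suppose that $\mathcal C\cap\Delta_n$ is dense in $\Delta_n$ for infinitely many $n$. Then $\mathcal C'$ is the class of all Markov processes. Hence every covered class other than the class of all processes omits a non-empty open subset of $\Delta_n$ for all sufficiently large $n$.*

*Proof.* By Lemma 2.4(1), it suffices to show that $\mathcal C'$ contains each finite chain $P$. Let $Z$ be its set of states. We build a process on infinite sequences that runs $P$ in every coordinate, with summable noise.

Let $G:Z\to Z$ be a random function such that $G(z)$ has law $P(z,\cdot)$ for each $z$. For $k\ge1$ and $y\in Z^{k-1}$, let $\eta_k(y)$ be a distribution on $Z$, to be chosen below. Given $x=(x_1,x_2,\dots)\in Z^{\mathbb N}$, sample $G$ once, and generate $Y_1,Y_2,\dots$ in order. At step $k$, toss an independent coin that shows heads with probability $2^{-k}$. On tails, put $Y_k=G(x_k)$. On heads, draw $Y_k$ afresh from $\eta_k(Y_1,\dots,Y_{k-1})$. Let $T(x)$ be the law of the sequence $Y$.

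The law of $(Y_1,\dots,Y_k)$ depends on $x$ only through $x_1,\dots,x_k$, so it defines a chain $T_k$ on $Z^k$. It follows that $T$ is a Markov kernel on the Borel sets, that the algebra $\mathcal B$ of clopen sets is stable, and that the projections onto the chains $T_k$ are zigzag morphisms.

**Claim.** The $\eta_k$ can be chosen so that every $T_k$ is irrational.

The one-state chain $T_0$ is irrational. Suppose that $T_{k-1}$ is. For $A\subseteq Z^k$ and $y\in Z^{k-1}$, put $A_y=\{z\mid(y,z)\in A\}$. Then
$$T_k(x,A)=(1-2^{-k})\Pr\big[(Y_1,\dots,Y_{k-1},G(x_k))\in A\big]+2^{-k}\sum_{y}T_{k-1}\big((x_1,\dots,x_{k-1}),\{y\}\big)\,\eta_k(y)(A_y).$$
The first term does not depend on $\eta_k$. Let $\emptyset\neq A\neq Z^k$. If every $A_y$ is $\emptyset$ or $Z$, then $A$ is the preimage of a non-trivial subset of $Z^{k-1}$, so $T_k(x,A)$ is irrational. Otherwise $T_k(x,A)$ is a non-constant affine function of $\eta_k$, because the entries of $T_{k-1}$ are positive. Thus $\eta_k$ only has to avoid countably many hyperplanes in a product of simplices. This proves the claim.

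A formula has finitely many variables, and finitely many clopen sets all come from a single $Z^k$. By Lemma 4.1, $\mathrm{Th}(\mathcal C)$ is therefore valid in $\langle Z^{\mathbb N},\mathcal B,T\rangle$. By Lemma 3.5, the underlying process is in $\mathcal C'$.

By the Borel-Cantelli lemma, almost surely only finitely many coins show heads. So if $x$ is eventually equal to $z$, then $Y$ is almost surely eventually equal to $G(z)$. The eventually constant sequences thus form a sub-process, and $x\mapsto\lim_kx_k$ is a zigzag morphism from it onto $P$. Fact 2.2 gives $P\in\mathcal C'$. ∎

### 4.1 Classes Defined by Modal Axioms

A formula is *modal* if $L_1$ is its only probability operator. We write $\Box$ for $L_1$ and $\Diamond$ for $\neg\Box\neg$. The modal formulas in $\mathrm{Th}(\mathcal C)$ form a normal modal logic $\mathrm{Log}(\mathcal C)$, which contains $\mathsf{KD}=\mathsf K\oplus\Diamond\top$.

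Truth sets of modal formulas depend only on the null sets of the measures $T(x)$. On a countable space with all subsets measurable, they agree with the truth sets in the Kripke frame with relation
$$R_T=\{(x,y)\mid T(x,\{y\})>0\}.$$

A general frame $\langle W,R,\mathcal A\rangle$ is a Kripke frame with an algebra of sets closed under the box operation of $R$. It is *differentiated* if $\mathcal A$ separates points. A logic is *df-persistent* if it is valid in $\langle W,R\rangle$ whenever it is valid in a differentiated $\langle W,R,\mathcal A\rangle$.

**Lemma 4.3.** *Let $\mathcal C$ be defined by modal formulas. Every general process validating $\mathrm{Log}(\mathcal C)$ validates $\mathrm{Th}(\mathcal C)$.*

*Proof.* Let $\langle\Omega,\mathcal B,T\rangle$ validate $\mathrm{Log}(\mathcal C)$, and let $\varphi$, of depth $d$, be true at $w$ under a valuation in $\mathcal B$. We show that $\varphi$ is satisfiable in $\mathcal C$.

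Let $A_1,\dots,A_m$ be the $\varphi$-cells, with $w\in A_1$. The *pattern* of $x\in A_i$ is the pair $(i,J)$ with $J=\{j\mid T(x,A_j)>0\}$. For each pattern that occurs, choose a state $x_{i,J}$ having it. Take distinct variables $q_1,\dots,q_{m-1}$ and put
$$\gamma_i=q_i\wedge\bigwedge_{j<i}\neg q_j\quad(i<m),\qquad\gamma_m=\bigwedge_{j<m}\neg q_j,$$
$$\chi=\bigvee_{(i,J)\text{ occurs}}\Big(\gamma_i\wedge\bigwedge_{j\in J}\Diamond\gamma_j\wedge\bigwedge_{j\notin J}\neg\Diamond\gamma_j\Big),\qquad\chi_k=\bigwedge_{l<k}\Box^l\chi.$$
The modal formula $\gamma_1\wedge\chi_d$ is true at $w$ under $q_i\mapsto A_i$. So its negation is not in $\mathrm{Log}(\mathcal C)$, and it is true at a state $z$ of a model on some $\langle\Omega',\Sigma',T'\rangle\in\mathcal C$. In that model put $G_i=[\![\gamma_i]\!]$ and $H_k=[\![\chi_k]\!]$. The sets $G_i$ partition $\Omega'$.

If $y$ satisfies the disjunct of $\chi$ indexed by $(i,J)$, define
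$$T''(y,N)=\sum_{j\in J}T(x_{i,J},A_j)\,\frac{T'(y,N\cap G_j)}{T'(y,G_j)}.$$
At all other states put $T''(y)=T'(y)$. Then $T''$ is a Markov kernel with the same null sets as $T'$ at every state. Hence $\langle\Omega',\Sigma',T''\rangle\in\mathcal C$.

On this process, make each variable of $\varphi$ true on $G_i$ exactly when it is true on $A_i$. We claim that a subformula of $\varphi$ of depth at most $k$ has the same truth value on $G_i\cap H_k$ as on $A_i$. Only the induction step for $L_r\theta$ needs comment. Here $k\ge1$, so a state $y\in G_i\cap H_k$ satisfies some disjunct $(i,J)$ of $\chi$, and $T''(y,H_{k-1})=1$. By the induction hypothesis,
$$T''(y,[\![\theta]\!])=\sum_{A_j\subseteq[\![\theta]\!]}T''(y,G_j)=T(x_{i,J},[\![\theta]\!]).$$
This proves the claim. Since $z\in G_1\cap H_d$, the formula $\varphi$ is true at $z$. ∎

Arbitrary weights on the edges of a general frame need not make its algebra stable. The next lemma shows that suitable weights exist.

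**Lemma 4.4.** *Let $\langle W,R,\mathcal A\rangle$ be a differentiated general frame with $W$ and $\mathcal A$ countable and $R$ serial. There is a kernel $T$ on $\mathcal P(W)$ such that $R_T=R$ and $\mathcal A$ is stable.*

*Proof.* List $W$ as $x_1,x_2,\dots$, with repetitions if it is finite. Choose successively finer finite partitions $\Pi_0=\{W\},\Pi_1,\dots$ into members of $\mathcal A$, so that each member of $\mathcal A$ is a union of blocks of some $\Pi_n$.

At stage $n$ we define a distribution $t_n(x)$ on $\Pi_n$ for every $x$, and the measure $T(x_n)$, so that:

(a) $t_n(x)$ induces $t_{n-1}(x)$;

(b) $t_n(x)(A)>0$ if and only if $A\cap R(x)\ne\emptyset$;

(c) $t_n$ takes finitely many values, each on a member of $\mathcal A$;

(d) for $i\le n$, the measure $T(x_i)$ has support $R(x_i)$ and induces $t_n(x_i)$.

The distribution $t_0$ is trivial. At stage $n\geq1$, if $T(x_n)$ is not yet defined, spread the mass $t_{n-1}(x_n)(A)$ in positive portions over $A\cap R(x_n)$, for each $A\in\Pi_{n-1}$.

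Next partition $W$ into finitely many members of $\mathcal A$ on which both $t_{n-1}(x)$ and the set $\{A\in\Pi_n\mid A\cap R(x)\neq\emptyset\}$ are constant. As $\mathcal A$ separates points, we may arrange that each piece contains at most one of the points $x_1,\dots,x_n$. On the piece containing $x_i$, let $t_n$ be the distribution induced by $T(x_i)$. On each other piece, choose any single distribution satisfying (a) and (b). Then (a)–(d) hold.

By (a) and (d), $T(x)$ induces $t_n(x)$ for all $x$ and $n$. So (c) shows that $\mathcal A$ is stable. ∎

**Theorem 4.5.** *Let $\mathcal C$ be defined by modal formulas, and put $\Lambda=\mathrm{Log}(\mathcal C)$. Then $\mathrm{Log}(\mathcal C')$ is the logic of the Kripke frames underlying the differentiated general frames for $\Lambda$. In particular, $\mathcal C$ is covered if and only if $\Lambda$ is df-persistent.*

*Proof.* Suppose that a modal formula $\varphi$ is not in $\mathrm{Log}(\mathcal C')$. Then it fails under a measurable valuation on some $\langle U,\sigma(\mathcal B^*),T^*\rangle\in\mathfrak{Ue}(\mathcal C)$. Let $\mathcal D$ be the countable algebra generated by $\mathcal B^*$ and the truth sets of the subformulas of $\varphi$. Define
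$$R(x)=\bigcap\{N\in\mathcal D\mid T^*(x,N)=1\}.$$
This set has $T^*(x)$-measure one. So for $N\in\mathcal D$ we have $R(x)\subseteq N$ if and only if $T^*(x,N)=1$. Hence $\varphi$ fails in $\langle U,R\rangle$. By Fact 3.1, $\langle U,R,\mathcal B^*\rangle$ is a differentiated general frame for $\Lambda$.

Conversely, suppose that $\varphi$ fails in $\langle W,R\rangle$, where $\langle W,R,\mathcal A\rangle$ is a differentiated general frame for $\Lambda$. Regard it as a two-sorted first-order structure, with additional predicates for the refuting valuation. By passing to a countable elementary substructure, we may assume that $W$ and $\mathcal A$ are countable. The relation $R$ is serial since $\Diamond\top\in\Lambda$.

Take $T$ from Lemma 4.4. The general process $\langle W,\mathcal A,T\rangle$ validates $\Lambda$, and so it validates $\mathrm{Th}(\mathcal C)$ by Lemma 4.3. By Lemma 3.5, its underlying process $\langle W,\mathcal P(W),T\rangle$ is in $\mathcal C'$. This process refutes $\varphi$.

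Finally, $\mathcal C=\mathrm{Mod}(\Lambda)$. Thus $\mathcal C'\subseteq\mathcal C$ if and only if $\Lambda\subseteq\mathrm{Log}(\mathcal C')$, which gives the last assertion. ∎

**Corollary 4.6.** *The map $\Lambda\mapsto\mathrm{Mod}(\Lambda)$ is a bijection from the df-persistent normal extensions of $\mathsf{KD}$ onto the covered classes defined by modal formulas.*

*Proof.* By Theorem 4.5, it suffices to show that $\mathrm{Log}(\mathrm{Mod}(\Lambda))=\Lambda$ for such a logic. A formula $\varphi\notin\Lambda$ fails in the canonical general frame of $\Lambda$, which is differentiated. As above, it then fails in a countable differentiated frame $\langle W,R,\mathcal A\rangle$ for $\Lambda$. By persistence, $\langle W,R\rangle$ validates $\Lambda$. Any kernel with $R_T=R$ gives a member of $\mathrm{Mod}(\Lambda)$ refuting $\varphi$. ∎

### 4.2 Some Examples

**Example 4.7.** Chains with positive entries validate $\mathsf{S5}$ and are dense in every $\Delta_n$. By Theorem 4.2, a class defined by theorems of $\mathsf{S5}$ is covered only if it contains every process. This applies to the pair
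$$L_1p\to L_1L_1p,\qquad\neg L_1p\to L_1\neg L_1p,$$
which are the instances $r=1$ of the axioms for Harsanyi type spaces. Harsanyi type spaces are closed under ultrafilter extensions [5, Section 4.1]. If introspection is required only for certainty, however, the derived class contains every Markov process.

**Example 4.8.** The axiom $\Diamond^k\Box^lp\to\Box^m\Diamond^np$ defines a covered class if and only if it is a theorem of $\mathsf{KD}$ or $l=n=0$.

Indeed, if $l+n>0$ the axiom is a theorem of $\mathsf{S5}$, so its class is covered exactly when the axiom is valid in all processes. The modal logic of all processes is $\mathsf{KD}$, by the proof of Corollary 4.6. If $l=n=0$, validity in a differentiated frame says that $xR^ky$ and $xR^mz$ imply $y=z$. This condition does not mention the algebra, so Corollary 4.6 applies.

By contrast, every one of these axioms defines a class of Kripke frames closed under ultrafilter extensions.

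**Example 4.9.** Density cannot be weakened to approximate density in Theorem 4.2. Let $0<r<1$ be rational. If $p\to L_rp$ is valid in a separated general process, then $T(x,\{x\})\ge r$ for all $x$, by continuity from above. The formula is then valid in the underlying process. By Fact 3.1, $\mathrm{Mod}(p\to L_rp)$ is covered. It is not the class of all processes, yet it contains $(1-r)P+rI$ for every stochastic matrix $P$.

## 5 Iterated Ultrafilter Extensions

We now show that the bound in Proposition 3.6 is optimal. The construction rests on the following mechanism. An atom of a transition measure survives an ultrafilter extension if a formula distinguishes it from almost all other successors. It can be lost if other successors imitate it. We arrange atoms along a tree so that each one remains distinguishable as long as some atom beyond it remains.

Let $\xi,\tau,\rho$ range over finite binary words, and let $\epsilon$ be the empty word. For a set $s$ of words put
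$$\partial s=\{\xi\mid\xi0\tau\in s\text{ for some }\tau\}.$$
Call $s$ *closed* if $\partial s\subseteq s$. Closedness is preserved by $\partial$ and by intersections. We will define classes $\mathcal C_s$ with $(\mathcal C_s)'=\mathcal C_{\partial s}$ for closed $s$.

### 5.1 The Classes

A separated process is *split* if there are measurable maps $f_0,\dots,f_3:\Omega\to\Omega$ and a Markov kernel $S$ such that
$$31\,T(x)=2\delta_{f_0(x)}+4\delta_{f_1(x)}+8\delta_{f_2(x)}+16\delta_{f_3(x)}+S(x).$$
For $I\subseteq\{0,1,2,3\}$ let $n_I=\sum_{i\in I}2^{i+1}$, and define
$$J_I\varphi=L_{n_I/31}\varphi\wedge M_{(n_I+1)/31}\varphi,\qquad X_i\varphi=\bigvee_{I\ni i}J_I\varphi,\qquad K\varphi=\bigvee_I\big(J_I\varphi\wedge L_{(n_I+1)/31}\varphi\big).$$
The intervals $[n_I,n_I+1]$ are disjoint. So in a split process, $X_i\varphi$ holds at $x$ if and only if $\varphi$ holds at $f_i(x)$, and $K\varphi$ holds at $x$ if and only if $S(x,[\![\varphi]\!])=1$.

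For a binary word $\xi=i_1\dots i_n$, write $x\xi=f_{i_n}(\cdots f_{i_1}(x))$ and $X_\xi=X_{i_1}\cdots X_{i_n}$. A state $x$ is *absorbing* if $T(x)=\delta_x$, and *marked* if $f_2(x)\ne f_3(x)$. Given a marked state $w$, a state $z$ is *dormant for $w$* if $S(z\tau)=\delta_{f_3(w)}$ for every word $\tau$.

**Definition 5.1.** An *$s$-process* is a split process such that the following hold for all states $x$, marked states $w$ and words $\xi$.

(S1) $f_2(x)$ and $f_3(x)$ are absorbing, and $T(x)$-almost every state is unmarked.

(S2) $f_2(w\xi)=f_2(w)$.

(S3) $S(w\xi)$-almost every state other than $w\xi0$ is dormant for $w$.

(S4) If $S(w\xi,\{w\xi0\})=0$, then $w\xi0$ is dormant for $w$ and $\xi\notin s$.

Put $\mathsf m=X_2q\wedge\neg X_3q$ and $\psi_\tau=X_\tau K\neg q$. Let $\Gamma_s$ consist of the following formulas, for all words $\xi$ and $\tau$.

(A0) $\bigvee_IJ_Ip$, and, for $i\le3$, both $X_i\neg p\leftrightarrow\neg X_ip$ and $X_i(p\wedge q)\leftrightarrow(X_ip\wedge X_iq)$.

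(A1) $X_ip\to X_iL_1p$ for $i=2,3$, and $L_1(X_2p\leftrightarrow X_3p)$.

(A2) $\mathsf m\to X_\xi X_2q$.

(A3) $(\mathsf m\wedge X_{\xi0}p)\to X_\xi K(p\vee\psi_\tau)$.

(A4) $(\mathsf m\wedge X_\xi K\psi_\tau)\to X_{\xi0}\psi_\tau$.

(A5) $(\mathsf m\wedge X_\xi Kp)\to X_{\xi0}p$, provided that $\xi\in s$.

Let $\mathcal C_s=\mathrm{Mod}(\Gamma_s)$.

**Lemma 5.2.** *Let $\langle\Omega,\mathcal B,T\rangle$ be a separated general process with underlying process $\mathfrak P$.*

1. *If $\Gamma_s$ is valid in $\langle\Omega,\mathcal B,T\rangle$, then $\mathfrak P$ is a $\partial s$-process.*
2. *$\mathfrak P\in\mathcal C_s$ if and only if $\mathfrak P$ is an $s$-process.*

*Proof.* (1) Fix $x$ and $i$. By (A0), the sets $A\in\mathcal B$ for which $X_ip$ holds at $x$ under $p\mapsto A$ form an ultrafilter. Each has $T(x)$-measure at least $2^{i+1}/31$. Since $\mathcal B$ is countable, their intersection has positive measure. By separation it is a singleton, which we call $\{f_i(x)\}$. The map $f_i$ is measurable, because $f_i^{-1}(A)$ is the truth set of $X_ip$ under $p\mapsto A$.

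For $A\in\mathcal B$, exactly one $J_Ip$ holds at $x$ under $p\mapsto A$, namely the one with $I=\{i\mid f_i(x)\in A\}$. Hence
$$S(x):=31\,T(x)-\sum_i2^{i+1}\delta_{f_i(x)}$$
is non-negative on $\mathcal B$. By the monotone class theorem it is non-negative on $\sigma(\mathcal B)$, and it has total mass one. So $\mathfrak P$ is split. Applying (A1) to the countably many members of $\mathcal B$ gives (S1).

Let $w$ be marked. Put $a=f_2(w)$, $b=f_3(w)$ and
$$\mathcal Q=\{Q\in\mathcal B\mid a\in Q,\ b\notin Q\}.$$
These are the values of $q$ that make $\mathsf m$ true at $w$. By separation, $\bigcap\mathcal Q=\{a\}$ and $\bigcup\mathcal Q=\Omega\setminus\{b\}$. The first equality and (A2) give (S2). By the second, a state is dormant for $w$ exactly when it satisfies $\psi_\tau$ for every $\tau$ and every value of $q$ in $\mathcal Q$.

Fix $\xi$ and put $y=w\xi0$. Consider the instances of (A3) in which $q$ has a value in $\mathcal Q$ and $p$ has a value in $\mathcal B$ containing $y$. There are countably many, so $S(w\xi)$-almost every $z$ satisfies $p\vee\psi_\tau$ in all of them. If $z\ne y$, we may choose the value of $p$ to omit $z$. Thus $z$ is dormant, which proves (S3).

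Suppose that $y$ is not dormant. Choose $\tau$ and a value of $q$ in $\mathcal Q$ such that $y\in N:=[\![\neg\psi_\tau]\!]$. By (A4), $S(w\xi,N)>0$. No state of $N$ is dormant, so (S3) gives $S(w\xi,\{y\})>0$.

To finish the proof of (S4) for $\partial s$, we show that $y$ is not dormant when $\xi\in\partial s$. Choose $\tau$ with $\rho=\xi0\tau\in s$, and choose $Q\in\mathcal Q$. Suppose that $S(w\rho)=\delta_b$. Apply (A5) for $\rho$, with $q\mapsto Q$ and $p\mapsto\Omega\setminus f_2^{-1}(Q)$. Its antecedent holds at $w$, since $f_2(b)=b\notin Q$. So $f_2(w\rho0)\notin Q$, contrary to (S2).

(2) Suppose that $\mathfrak P\in\mathcal C_s$. By (1) it is a $\partial s$-process. For marked $w$ and $\xi\in s$, apply (A5) with $q\mapsto\{f_2(w)\}$ and $p\mapsto\Omega\setminus\{w\xi0\}$. This gives $S(w\xi,\{w\xi0\})>0$, so $\mathfrak P$ is an $s$-process.

Conversely, a split process validates (A0), and (S1) gives (A1). If $\mathsf m$ holds at $w$, then $w$ is marked and every state dormant for $w$ satisfies every $\psi_\tau$. So (S2) gives (A2), (S3) gives (A3), and (S4) gives (A4) and (A5). ∎

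### 5.2 Tree Processes

Let $W$ be the countable set consisting of all words, two states $a$ and $b$, and states $d(\xi,k,\tau)$ and $c(\xi,k,\tau)$ for all words $\xi,\tau$ and all $k\in\mathbb N$. Let $\mu=(\mu_\xi)_\xi$ be a family in which $\mu_\xi$ is a probability distribution on
$$\{\xi0,\ b\}\cup\{d(\xi,k,\epsilon)\mid k\in\mathbb N\}.$$
The *tree process* $\mathfrak T_\mu$ is the split process on $\langle W,\mathcal P(W)\rangle$ in which $a$, $b$ and all $c(\xi,k,\tau)$ are absorbing and the other transitions are as follows.

| $x$ | $f_i(x)$ for $i=0,1$ | $f_2(x)$ | $f_3(x)$ | $S(x)$ |
|---|---|---|---|---|
| $\epsilon$ | $i$ | $a$ | $b$ | $\mu_\epsilon$ |
| $\xi\ne\epsilon$ | $\xi i$ | $a$ | $a$ | $\mu_\xi$ |
| $d(\xi,k,\tau)$ | $d(\xi,k,\tau i)$ | $c(\xi,k,\tau)$ | $c(\xi,k,\tau)$ | $\delta_b$ |

The only marked state is $\epsilon$, and (S1)–(S3) always hold. Put $E_\mu=\{\xi\mid\mu_\xi(\{\xi0\})>0\}$. For a set $E$ of words, call a word *$E$-buried* if it has the form $\rho0\tau$ with $\rho\notin E$. Then $\mathfrak T_\mu$ is an $s$-process if and only if
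$$s\subseteq E_\mu\quad\text{and}\quad\mu_\xi=\delta_b\ \text{ for every $E_\mu$-buried }\xi.\tag{$*$}$$
Call $\mu$ *rich* if, whenever $\xi\notin E_\mu$ is not $E_\mu$-buried, $\mu_\xi$ gives positive mass to $d(\xi,k,\epsilon)$ for infinitely many $k$.

**Lemma 5.3.** *Let $\varphi$ be satisfiable in $\mathcal C_s$. Then either $\varphi$ is satisfiable in $\mathcal C_t$ for every set $t$ of words, or it is satisfiable at $\epsilon$ in an $s$-process $\mathfrak T_\mu$ with $\mu$ rich.*

*Proof.* By Lemmas 2.4 and 5.2, $\varphi$ is true at a state $w$ of a model on an $s$-process. By (S1), the unmarked states form a sub-process, and this is a $t$-process for every $t$. So we may assume that $w$ is marked.

Put $E=\{\xi\mid S(w\xi,\{w\xi0\})>0\}$. By (S4), $s\subseteq E$. If $\xi$ is $E$-buried, then (S4) gives $S(w\xi)=\delta_{f_3(w)}$. Moreover $w\xi0\ne f_3(w)$, because $f_2$ maps these two states to $f_2(w)$ and $f_3(w)$ respectively. Hence $\xi\notin E$. For such $\xi$ put $\mu_\xi=\delta_b$.

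For every other $\xi$, put $\mu_\xi(\{\xi0\})=S(w\xi,\{w\xi0\})$. By (S1) and (S3), the remaining mass of $S(w\xi)$ lies on unmarked dormant states other than $w\xi0$. Divide this set of states according to the $\varphi$-cells. To each part of positive measure assign an infinite set of indices $k$, using disjoint sets for different parts. Spread the measure of the part in positive portions over the corresponding states $d(\xi,k,\epsilon)$, and for these $k$ let $z_{\xi,k}$ be a state in the part. For all pairs $(\xi,k)$ not used in this way, put $z_{\xi,k}=f_3(w)$.

Then $E_\mu=E$, condition $(*)$ holds, and $\mu$ is rich. Define
$$h(\xi)=w\xi,\qquad h(a)=f_2(w),\qquad h(b)=f_3(w),$$
$$h(d(\xi,k,\tau))=z_{\xi,k}\tau,\qquad h(c(\xi,k,\tau))=f_2(z_{\xi,k}\tau).$$
By (S1), the states $z_{\xi,k}\tau$ are unmarked, as are the states $w\xi$ with $\xi\ne\epsilon$. Together with (S1) and (S2), this shows that $h$ commutes with $f_0,\dots,f_3$.

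We also have $S(x,h^{-1}(N))=S(h(x),N)$ for every union $N$ of $\varphi$-cells. For words $x$ this follows from the definition of $\mu$. For $x=d(\xi,k,\tau)$ it holds because $z_{\xi,k}$ is dormant. In the remaining cases both $x$ and $h(x)$ are absorbing. By Lemma 2.3, $\varphi$ is satisfiable at $\epsilon$. ∎

**Lemma 5.4.** *Let $s$ be closed and let $\mathfrak T_\mu$ be an $\emptyset$-process. Suppose that $\nu_\xi(\{\xi0\})>0$ for $\xi\in s\setminus E_\mu$, and $\nu_\xi=\mu_\xi$ for all other $\xi$. Then $\mathfrak T_\nu$ is an $s$-process.*

*Proof.* We have $E_\nu=E_\mu\cup s$. If $\rho\notin E_\nu$, then no word $\rho0\tau$ is in $s$, since $s$ is closed. So $\nu_{\rho0\tau}=\mu_{\rho0\tau}=\delta_b$, and $(*)$ holds. ∎

### 5.3 The Closure Ordinals

**Proposition 5.5.** *If $s$ is closed, then $(\mathcal C_s)'=\mathcal C_{\partial s}$.*

*Proof.* By Fact 3.1 and Lemma 5.2, $\mathfrak{Ue}(\mathcal C_s)\subseteq\mathcal C_{\partial s}$. Hence $(\mathcal C_s)'\subseteq\mathcal C_{\partial s}$.

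For the converse, it suffices to show that every formula satisfiable in $\mathcal C_{\partial s}$ is satisfiable in $(\mathcal C_s)'$. By Lemma 5.3 and the inclusion $\mathcal C_s\subseteq(\mathcal C_s)'$, this follows once we prove that every $\partial s$-process $\mathfrak T_\mu$ with $\mu$ rich belongs to $(\mathcal C_s)'$.

Let $V=s\setminus E_\mu$ and $\xi\in V$. The word $\xi$ is not $E_\mu$-buried, since $\xi=\rho0\tau$ implies $\rho\in\partial s\subseteq E_\mu$. So $\mu_\xi$ gives positive mass to infinitely many $d(\xi,k,\epsilon)$. Also $\mu_{\xi0\tau}=\delta_b$ for all $\tau$, by $(*)$.

For each $k$, the set
$$D_{\xi,k}=\{b\}\cup\{d(\xi,k,\tau),\ c(\xi,k,\tau)\mid\tau\text{ a word}\}$$
carries a sub-process. Define $\pi_{\xi,k}:D_{\xi,k}\to W$ by
$$d(\xi,k,\tau)\mapsto\xi0\tau,\qquad c(\xi,k,\tau)\mapsto a,\qquad b\mapsto b.$$
This map commutes with $f_0,\dots,f_3$ and with $S$.

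Say that $A\subseteq W$ *respects* $(\xi,k)$ if $A\cap D_{\xi,k}=\pi_{\xi,k}^{-1}(A)$. Let $\mathcal A$ consist of the sets that, for each $\xi\in V$, respect $(\xi,k)$ for all but finitely many $k$.

**Claim 1.** $\mathcal A$ is a stable algebra that separates points.

It is clearly a Boolean algebra. If $A$ respects $(\xi,k)$, then $T(x,A)=T(\pi_{\xi,k}(x),A)$ for $x\in D_{\xi,k}$, so each $F_r(A)$ respects $(\xi,k)$. Thus $\mathcal A$ is stable. It contains the singletons of all $c$-states and $d$-states. If $x$ is a word or $x=a$, it contains
$$\{x\}\cup\bigcup_{\xi\in V,\,k\in\mathbb N}\pi_{\xi,k}^{-1}(\{x\}),$$
whose other elements are all $c$-states or $d$-states. These sets separate points, which proves the claim.

As $W$ is countable, $\mathcal A$ has a countable stable subalgebra $\mathcal B$ that separates points. Then $\sigma(\mathcal B)=\mathcal P(W)$.

**Claim 2.** $\mathrm{Th}(\mathcal C_s)$ is valid in the general process given by $\mathfrak T_\mu$ and $\mathcal B$.

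Fix $\varphi\in\mathrm{Th}(\mathcal C_s)$ and a valuation in $\mathcal B$. For each $\xi\in V$, choose $k$ such that $d(\xi,k,\epsilon)$ has positive $\mu_\xi$-mass and the truth sets of all subformulas of $\varphi$ respect $(\xi,k)$. Obtain $\nu_\xi$ by moving the mass of $d(\xi,k,\epsilon)$ to $\xi0$. Put $\nu_\xi=\mu_\xi$ for $\xi\notin V$.

By Lemma 5.4, $\mathfrak T_\nu\in\mathcal C_s$. The change does not affect the probability, from any state, of the truth set of any subformula of $\varphi$. By Lemma 2.3, applied to the identity map, $\varphi$ has the same truth set in $\mathfrak T_\nu$ and in $\mathfrak T_\mu$. This set is $W$, which proves the claim.

Lemma 3.5 now gives $\mathfrak T_\mu\in(\mathcal C_s)'$. ∎

**Proposition 5.6.** *Let $\lambda$ be a limit ordinal and $(s_\beta)_{\beta<\lambda}$ a decreasing sequence of closed sets with intersection $s$. Then*
$$\mathrm{Mod}\Big(\mathrm{Th}\Big(\bigcup_{\beta<\lambda}\mathcal C_{s_\beta}\Big)\Big)=\mathcal C_s.$$

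*Proof.* The inclusion from left to right holds because $\Gamma_s\subseteq\Gamma_{s_\beta}$ for all $\beta$.

Conversely, let $\varphi$, of depth $n$, be satisfiable in $\mathcal C_s$. We show that it is satisfiable in some $\mathcal C_{s_\beta}$. By Lemma 5.3, we may assume that it is true at $\epsilon$ in a model on an $s$-process $\mathfrak T_\mu$. There are finitely many words of length at most $n$, so some $s_\beta$ agrees with $s$ on all of them.

Put $\nu_\xi=\delta_{\xi0}$ for $\xi\in s_\beta\setminus E_\mu$, and $\nu_\xi=\mu_\xi$ otherwise. By Lemma 5.4, $\mathfrak T_\nu\in\mathcal C_{s_\beta}$. The kernel has changed only at words of length greater than $n$, and these cannot be reached from $\epsilon$ in $n$ steps. Hence $\varphi$ is still true at $\epsilon$. ∎

**Theorem 5.7.** *The closure ordinals of P-definable classes are exactly the countable ordinals. Each is attained by a class defined by a set of formulas in two variables that use only the operators $L_{j/31}$, $0\le j\le31$.*

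*Proof.* Closure ordinals are countable by Proposition 3.6. For the converse, define $\partial^\beta s$ by iterating $\partial$ and taking intersections at limits. By Propositions 5.5 and 5.6,
$$(\mathcal C_s)^{(\beta)}=\mathcal C_{\partial^\beta s}\qquad\text{for all closed }s\text{ and all }\beta.$$

Distinct closed sets give distinct classes. Indeed, for closed $s$, put $\mu_\xi=\delta_{\xi0}$ when $\xi\in s$ and $\mu_\xi=\delta_b$ otherwise. Then $\mathfrak T_\mu$ is an $s$-process by $(*)$, and it refutes the formula in (A5) for every $\xi\notin s$.

It therefore suffices to find, for each countable $\alpha$, a closed set $t_\alpha$ such that $\partial^\beta t_\alpha=\emptyset$ if and only if $\beta\ge\alpha$. For such a set the sequence $\partial^\beta t_\alpha$ cannot become constant before stage $\alpha$, and it is constant from then on.

Let $t_0=\emptyset$. For $\alpha>0$, list the ordinals below $\alpha$ as $(\alpha_n)_{n\ge0}$, with repetitions if necessary, and put
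$$t_\alpha=\{1^n\mid n\ge0\}\cup\bigcup_{n\ge0}1^n0\,t_{\alpha_n}.$$
Here $1^n0\,t$ means $\{1^n0\rho\mid\rho\in t\}$. If $\xi0\tau\in t_\alpha$, then for some $n$ either $\xi=1^n$ or $\xi\in1^n0\,\partial t_{\alpha_n}$. So $t_\alpha$ is closed, by induction on $\alpha$.

By the induction hypothesis, $\partial^\beta t_{\alpha_n}$ is non-empty exactly when $\beta<\alpha_n$. Induction on $\beta$ now gives
$$\partial^\beta t_\alpha=\{1^n\mid\beta\le\alpha_n\}\cup\bigcup_{n\ge0}1^n0\,\partial^\beta t_{\alpha_n}.$$
This set is empty exactly when $\beta>\alpha_n$ for all $n$, that is, when $\beta\ge\alpha$. Hence $\mathcal C_{t_\alpha}$ has closure ordinal $\alpha$. ∎

**Remark 5.8.** Each stage $\mathcal C^{(\beta)}$ is P-definable, and so is already closed under the operations of Fact 2.2 and under reflection of ultrafilter extensions. The lower bound therefore holds however those operations are applied between successive rounds of ultrafilter extensions.

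## 6 Conclusions and further studies

Closure under ultrafilter extensions is a much stronger assumption for Markov processes than for Kripke frames. It fails for every non-trivial definable property that holds on a dense set of chains of each finite size. For classes defined by modal axioms it amounts to df-persistence of their modal logic. Reaching it by iteration can take any countable ordinal number of steps.

Two questions remain open. The classes in Theorem 5.7 are given by infinitely many axioms, and we do not know which closure ordinals occur for classes defined by a single formula. Also, Theorem 4.5 concerns only the operator $L_1$. It would be useful to have a broad syntactic condition on quantitative axioms that guarantees closure and includes both the Harsanyi axioms and Example 4.9.
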